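\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Px}{\mathcal{P}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Log}{{\rm Log}}
\newcommand{\er}{{\rm er}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\targetseq}{\mathbf{h^{*}}}

\newsavebox{\algsave}
\newenvironment{algbox}
{\begin{center}\begin{lrbox}{\algsave}\begin{minipage}{4.5in}\begin{flushleft}}
{\end{flushleft}\end{minipage}\end{lrbox}\fbox{\usebox{\algsave}}\end{center}}

\begin{document}
\mainmatter

\title{Learning a Drifting Linear Separator:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning a Drifting Linear Separator: A Short Proof}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Hanneke, Kanade, and Yang
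on efficiently learning a drifting linear separator under the uniform
distribution on the sphere. We recover all of its guarantees: the
high-probability bound on the error rate, the bound on mistakes, and the bound
on label requests. The algorithm is the modified Perceptron with a randomized
query rule, and the analysis is a single induction on a moment of the distance
to the current target. The same argument saves the square root of a logarithm
in the numbers of mistakes and labels, and applies whenever the probability
that two separators disagree is comparable to the angle between them.
\end{abstract}

\section{Introduction}

When the concept being learned changes over time, old examples gradually become
misleading, and a learner must keep improving its classifier merely to hold its
error rate steady. We consider the standard statistical model of this problem.
Independent samples arrive one per round, the learner predicts the label of
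each, and the targets of consecutive rounds disagree on a region of probability
at most $\Delta$.

For a class of VC dimension $d$, the work of \cite{HL94,Long99} shows that an
error rate of order $\sqrt{d\Delta}$ is attainable if computation is
unrestricted. Efficient learning has been studied chiefly for linear
separators. For homogeneous separators under the uniform distribution on the
sphere in $\reals^{d}$, polynomial-time methods were shown to attain
$\tilde{O}(d\sqrt{\Delta})$ in \cite{HL94}, and $\tilde{O}((d\Delta)^{1/4})$ in
\cite{CEMV10}, the latter using the modified Perceptron of \cite{DKM09}. The
main theorem of Hanneke, Kanade, and Yang \cite{HKY15} brought this down to
$\tilde{O}(\sqrt{d\Delta})$, with an algorithm that moreover requests only an
$\tilde{O}(\sqrt{d\Delta})$ fraction of the labels. Their method cuts the
stream into batches, regards the drift within a batch as label noise, and runs
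a noise-tolerant learner on each batch.

Here we show that the passage through noise-tolerant learning can be avoided.
Each label is exactly correct for the target of its own round, and the modified
Perceptron never moves away from that target. At distance $r$ from it, one
round reduces the distance by order $r^{2}/d$ in expectation, after which the
target moves by $O(\Delta)$. These effects balance when $r$ is of order
$\sqrt{d\Delta}$. Our proof makes this calculation rigorous in the $L^{p}$
norm, with $p$ of order $\log(1/\delta)$, which yields the high-probability
guarantee at the same time.

Active learning needs little more. The progress made by an update is
proportional to the margin of the example. We may therefore request labels with
probability inversely proportional to the margin, and the two factors cancel.

\section{Definitions and Notation}
\label{sec:definitions}

Let $d \geq 2$, let $\Px$ be the uniform distribution on the unit sphere of
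$\reals^{d}$, and let $X_{1},X_{2},\ldots$ be independent samples from $\Px$.
Each unit vector $w$ defines a classifier $h_{w}(x) = \sign(w \cdot x)$, where
$\sign(0)=1$. A target sequence $\targetseq = (h_{u_{1}},h_{u_{2}},\ldots)$ is
given by nonrandom unit vectors $u_{t}$, and determines the labels
$Y_{t} = h_{u_{t}}(X_{t})$ and the error rates
$\er_{t}(h) = \Px(x : h(x) \neq h_{u_{t}}(x))$. We write
$\targetseq \in S_{\Delta}$ if $\er_{t+1}(h_{u_{t}}) \leq \Delta$ for all $t$.

On round $t$, the learner chooses a classifier $\hat{h}_{t}$ using the earlier
rounds, receives $X_{t}$, and predicts $\hat{Y}_{t} = \hat{h}_{t}(X_{t})$. The
round is a \emph{mistake} if $\hat{Y}_{t} \neq Y_{t}$, which happens with
probability $\E[\er_{t}(\hat{h}_{t})]$. A \emph{passive} learner then sees
$Y_{t}$, whereas an \emph{active} learner sees it only on request. Mistakes
count on every round, so a guarantee for an active learner is also a guarantee
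for passive learning. Learners may use internal randomness.

Two separators $h_{w},h_{u}$ at angle $\theta \in [0,\pi]$ disagree with
probability $\theta/\pi$, as one sees by projecting onto a plane containing $w$
and $u$. Since $\|w-u\| = 2\sin(\theta/2)$ lies between $2\theta/\pi$ and
$\theta$,
\begin{equation}
\label{eqn:angle}
\frac{\|w-u\|}{\pi} \;\leq\; \Px(x : h_{w}(x) \neq h_{u}(x))
\;\leq\; \frac{\|w-u\|}{2}.
\end{equation}
This is the only consequence of uniformity that we use.

We write $\|Z\|_{L^{p}} = \E[|Z|^{p}]^{1/p}$ for a real random variable $Z$.
Finally, let $\Log(x) = \ln(\max\{x,e\})$ and $L = \Log(1/(d\Delta))$.

\section{Background: Efficient Tracking of Linear Separators}
\label{sec:background}

\subsection{The Known Guarantee}

The result to be proved is the following.

\begin{theorem}[Theorem 3 of \cite{HKY15}]
\label{thm:hky}
Let $d \geq 4$, $\Delta > 0$, and $\delta \in (0,1/e]$. There is an active
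learning algorithm, taking time $\poly(d,1/\Delta,\log(1/\delta))$ per round,
with the following properties for every $\targetseq \in S_{\Delta}$.
\begin{enumerate}
\item[(a)] For each sufficiently large $t$, with probability at least
$1-\delta$, we have
$\er_{t}(\hat{h}_{t}) = O\big(\sqrt{d\Delta\log(1/\delta)}\big)$.
\item[(b)] If $\delta = \min\{\sqrt{d\Delta},1/e\}$, then in expectation the
first $T$ rounds contain $O(\sqrt{d\Delta}\,L^{1/2}\,T)$ mistakes and
$O(\sqrt{d\Delta}\,L^{3/2}\,T)$ label requests.
\end{enumerate}
\end{theorem}

Part (b) necessarily concerns large $T$, because for some target the first
prediction is wrong with probability at least $1/2$. The proof in \cite{HKY15}
charges $M = \Theta(\sqrt{dL/\Delta})$ mistakes to the first batch, and so
establishes (b) for $T \geq 1/\Delta$. We obtain the same range, as a
consequence of bounds that hold for every $t$ and $T$.

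In each batch, the algorithm of \cite{HKY15} reaches constant error with the
modified Perceptron, and then minimizes hinge losses over a sequence of
shrinking bands, following \cite{ABL14}. Its analysis combines the Perceptron
estimates of \cite{CEMV10}, a sharpened form of the analysis of \cite{ABL14}, a
localization lemma of \cite{BL13}, and uniform convergence for VC classes. We
use none of these results.

We know of no other proof of Theorem~\ref{thm:hky}. The closest later work is
that of Yan and Zhang \cite{YZ17}, who use the modified Perceptron in place of
hinge loss minimization to learn a fixed target from noisy labels. Their
analysis proceeds by epochs and martingale concentration, and their tolerance
for adversarial noise is smaller by logarithmic factors than that of
\cite{ABL14}. More recently, Ma, Cao, Diakonikolas, and Diakonikolas
\cite{MCDD26} gave Perceptron-type algorithms for drifting separators,
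including with label noise. They assume a positive margin, which the uniform
distribution does not have.

\subsection{The Modified Perceptron and Selective Sampling}

The ingredients of our algorithm are known. The update, which reflects the
weight vector after a mistake, goes back to \cite{MS54}; see also
\cite{BFKV98}. Dasgupta, Kalai, and Monteleoni \cite{DKM09} analyzed it under
the uniform distribution. We take from them the identity \eqref{eqn:reflect}
and the idea of removing two thin bands from the region of disagreement. Its
use for drifting targets is due to \cite{CEMV10}.

The query rule is a variant of the rule of Cesa-Bianchi, Gentile, and Zaniboni
\cite{CGZ06}, whose analysis also cancels the margin against the query
probability. Query thresholds decaying as $1/t$ are studied for a fixed target
in \cite{CMM26}. Finally, balancing a contraction against a drift is a standard
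approach to tracking in stochastic optimization (see, e.g., \cite{CDH23}). What
we add is the observation that these ingredients, joined by the induction in
Lemma~\ref{lem:moment}, give all of Theorem~\ref{thm:hky}.

\section{A Linear-Time Algorithm for Linear Separators}
\label{sec:main}

Fix $\Delta > 0$ and $\delta \in (0,1/e]$. Let $K = 15000$ (we make no attempt
to optimize constants), and define
\begin{equation*}
p = 2\ln(1/\delta), \qquad n = 4Kdp, \qquad \epsilon = \sqrt{2n\Delta},
\qquad \gamma_{t} = \max\{\epsilon,\, n/t\}.
\end{equation*}
Thus $p \geq 2$ and $\epsilon = \Theta\big(\sqrt{d\Delta\log(1/\delta)}\big)$.
We prove the following explicit form of Theorem~\ref{thm:hky}.

\begin{theorem}
\label{thm:main}
For every $d \geq 2$, there is an active learning algorithm, using $O(d)$
arithmetic operations per round, such that for all $\targetseq \in S_{\Delta}$
and all $t,T \in \nats$:
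\begin{enumerate}
\item[(i)] with probability at least $1-\delta$, we have
$\er_{t}(\hat{h}_{t}) \leq 2\gamma_{t}$;
\item[(ii)] the expected number of mistakes in the first $T$ rounds is at most
\[ B_{T} = \epsilon T + 2n\,\Log(1/\epsilon); \]
\item[(iii)] the expected number of label requests in the first $T$ rounds is
at most $14\,\Log(1/\epsilon)\,B_{T}$.
\end{enumerate}
\end{theorem}

The algorithm is as follows.

\begin{algbox}
Algorithm: SelectivePerceptron\\
0. Let $w_{1}$ be any unit vector\\
1. For $t = 1,2,\ldots$\\
2. \quad Predict with $\hat{h}_{t} = h_{w_{t}}$\\
3. \quad Draw an independent $U_{t}$, uniform on $[0,1]$\\
4. \quad If $U_{t}\,|w_{t} \cdot X_{t}| \leq \gamma_{t}/\sqrt{d}$, request $Y_{t}$\\
5. \quad If $Y_{t}$ was requested and $Y_{t} \neq \hat{Y}_{t}$, set
$w_{t+1} = w_{t} - 2(w_{t} \cdot X_{t})X_{t}$\\
6. \quad Otherwise, set $w_{t+1} = w_{t}$
\end{algbox}

Step 5 is a reflection, so every $w_{t}$ is a unit vector. The analysis has
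three lemmas. The first is the familiar bound on the probability of a band,
which we derive from \eqref{eqn:angle} for completeness.

\begin{lemma}
\label{lem:band}
For every unit vector $v$ and every $s > 0$,
$\Px(x : |v \cdot x| \leq s/\sqrt{d}) \leq 7s$.
\end{lemma}
\begin{proof}
Let $z = v + sG/\sqrt{d}$, where $G$ is a standard Gaussian vector, and let
$\bar{z} = z/\|z\|$. For each unit vector $x$ in the band, $G \cdot x$ is
standard normal, so $h_{\bar{z}}(x) \neq h_{v}(x)$ with probability at least
$\P(G \cdot x > 1) > 1/7$. Also, $\bar{z}$ is the unit vector nearest to $z$,
so $\|\bar{z}-v\| \leq 2\|z-v\|$. By Fubini's theorem and \eqref{eqn:angle},
\begin{equation*}
\tfrac{1}{7}\,\Px(x : |v \cdot x| \leq s/\sqrt{d})
\leq \E\big[\Px(x : h_{\bar{z}}(x) \neq h_{v}(x))\big]
\leq \E\|z-v\| \leq s,
\end{equation*}
where the last step uses $\E\|G\| \leq \sqrt{d}$.
\qed
\end{proof}

The second lemma measures the progress made in one round, before the target
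moves. Write $r_{t} = \|w_{t}-u_{t}\|$ and $\tilde{r}_{t} = \|w_{t+1}-u_{t}\|$.

\begin{lemma}
\label{lem:step}
For every $t$, we have $\tilde{r}_{t} \leq r_{t}$ and
\begin{equation*}
\E\big[\tilde{r}_{t}^{2} \,\big|\, w_{t}\big]
\leq r_{t}^{2}\left(1 - \frac{\min\{r_{t},\gamma_{t}\}}{Kd}\right).
\end{equation*}
\end{lemma}
\begin{proof}
Condition on $w_{t}$, which is independent of $(X_{t},U_{t})$, and drop the
subscript $t$. When an update occurs, $(w \cdot X)(u \cdot X) \leq 0$, and
therefore
\begin{equation}
\label{eqn:reflect}
\tilde{r}^{2} = 2 - 2\big(w - 2(w \cdot X)X\big) \cdot u
= r^{2} - 4\,|w \cdot X|\,|u \cdot X|.
\end{equation}
Without an update, $\tilde{r} = r$. This proves the first claim, and also the
second if $r=0$.

Suppose $r > 0$, let $s = r/100$, and let $A$ be the set of $x$ with
$h_{w}(x) \neq h_{u}(x)$ for which both $|w \cdot x|$ and $|u \cdot x|$ exceed
$s/\sqrt{d}$. By \eqref{eqn:angle} and Lemma~\ref{lem:band},
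$\Px(A) \geq r/\pi - 14s \geq r/6$. Given $X = x \in A$, an update occurs with
probability $\min\{1,\gamma/(\sqrt{d}\,|w \cdot x|)\}$. By \eqref{eqn:reflect},
the conditional expectation of $r^{2}-\tilde{r}^{2}$ is then
\begin{equation*}
4\,|u \cdot x|\,\min\left\{|w \cdot x|,\frac{\gamma}{\sqrt{d}}\right\}
\geq \frac{4s\min\{s,\gamma\}}{d}
\geq \frac{r\min\{r,\gamma\}}{2500\,d}.
\end{equation*}
Since $r^{2}-\tilde{r}^{2} \geq 0$ also when $X \notin A$, multiplying by
$\Px(A) \geq r/6$ gives the second claim.
\qed
\end{proof}

The third lemma shows that this progress pays both for the drift and for the
decrease of $\gamma_{t}$.

\begin{lemma}
\label{lem:moment}
If $\targetseq \in S_{\Delta}$, then $\|r_{t}\|_{L^{p}} \leq 2\gamma_{t}$ for
every $t$.
\end{lemma}
\begin{proof}
We use induction on $t$. As $r_{t} \leq 2$, the claim holds whenever
$\gamma_{t} \geq 1$, and in particular for $t=1$. So suppose that it holds for
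$t$ and that $\gamma_{t+1} < 1$. Then $\gamma_{t} \leq 2\gamma_{t+1} < 2$, so
$a = \gamma_{t}/(Kd)$ is less than $1$. Lemma~\ref{lem:step} gives
$\tilde{r}_{t}^{p} \leq r_{t}^{p-2}\,\tilde{r}_{t}^{2}$, and hence
\begin{equation*}
\E\big[\tilde{r}_{t}^{p} \,\big|\, w_{t}\big]
\leq r_{t}^{p}\left(1 - \frac{\min\{r_{t},\gamma_{t}\}}{Kd}\right)
\leq (1-a)\,r_{t}^{p} + a\,\gamma_{t}^{p}.
\end{equation*}
For the last inequality, note that the middle expression equals
$(1-a)r_{t}^{p}$ if $r_{t} \geq \gamma_{t}$, while the right side is at least
$r_{t}^{p}$ if $r_{t} < \gamma_{t}$. Taking expectations and using the
inductive hypothesis,
\begin{equation*}
\E\big[\tilde{r}_{t}^{p}\big]
\leq (2\gamma_{t})^{p}\,(1 - a + 2^{-p}a)
\leq (2\gamma_{t})^{p}\,(1-a/2).
\end{equation*}
By concavity, $(1-a/2)^{1/p} \leq 1 - a/(2p) = 1 - 2\gamma_{t}/n$. By
\eqref{eqn:angle}, $\|u_{t+1}-u_{t}\| \leq \pi\Delta$, so that
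$r_{t+1} \leq \tilde{r}_{t} + \pi\Delta$. The triangle inequality in $L^{p}$
now yields
\begin{equation*}
\|r_{t+1}\|_{L^{p}} \leq 2\gamma_{t} - \frac{4\gamma_{t}^{2}}{n} + \pi\Delta.
\end{equation*}
Since $\gamma_{t} \geq \epsilon$, we have
$2\gamma_{t}^{2}/n \geq 4\Delta \geq \pi\Delta$. Since $\gamma_{t} \geq n/t$,
we also have
$2\gamma_{t}^{2}/n \geq 2n/t^{2} \geq 2(\gamma_{t}-\gamma_{t+1})$. Adding these
two inequalities shows that the right side is at most $2\gamma_{t+1}$.
\qed
\end{proof}

Both theorems now follow quickly.

\begin{proof}[of Theorem~\ref{thm:main}]
Each round takes one inner product, one random number, and at most one vector
update. (The counter $t$ may be stopped once $\gamma_{t} = \epsilon$.) By
\eqref{eqn:angle} and Lemma~\ref{lem:moment},
$\|\er_{t}(\hat{h}_{t})\|_{L^{p}} \leq \gamma_{t}$. Markov's inequality gives
$\P(\er_{t}(\hat{h}_{t}) > 2\gamma_{t}) \leq 2^{-p} \leq \delta$, which is (i).

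The same moment bound shows that round $t$ is a mistake with probability at
most $\min\{1,\gamma_{t}\}$. For all $b,c > 0$, direct integration gives
$\int_{0}^{c}\min\{1,b/y\}\,{\rm d}y \leq 2b\,\Log(c/b)$. As
$\gamma_{t} = \epsilon$ for $t \geq n/\epsilon$, we obtain (ii) from
\begin{equation}
\label{eqn:sum}
\sum_{t=1}^{T}\min\{1,\gamma_{t}\}
\leq \epsilon T + \int_{0}^{n/\epsilon}\min\{1,n/y\}\,{\rm d}y \leq B_{T}.
\end{equation}

For (iii), condition on $w_{t}$ and on $U_{t} = y$, and apply
Lemma~\ref{lem:band} with $s = \gamma_{t}/y$. The probability of a request on
round $t$ is thus at most
\begin{equation*}
\int_{0}^{1}\min\{1,7\gamma_{t}/y\}\,{\rm d}y
\leq \min\{1,\,14\gamma_{t}\,\Log(1/\gamma_{t})\}
\leq 14\,\Log(1/\epsilon)\min\{1,\gamma_{t}\}.
\end{equation*}
Summing over $t$ and using \eqref{eqn:sum} gives (iii).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hky}]
For $t \geq n/\epsilon$, part (i) bounds the error rate by $2\epsilon$, which
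is (a). For (b), the stated choice of $\delta$ has $\ln(1/\delta) \leq L$, so
$\epsilon = O(\sqrt{d\Delta L})$. If $\epsilon \geq 1$, both counts are at most
$T \leq \epsilon T$, and we are done. Otherwise, for $T \geq 1/\Delta$,
\begin{equation*}
2n\,\Log(1/\epsilon) \leq 2n/\epsilon = \epsilon/\Delta \leq \epsilon T,
\end{equation*}
so $B_{T} \leq 2\epsilon T$. Moreover, $\Log(1/\epsilon) \leq L$ because
$\epsilon \geq \sqrt{d\Delta}$. By (ii) and (iii), the expected numbers of
mistakes and requests are at most $2\epsilon T$ and $28L\epsilon T$,
respectively.
\qed
\end{proof}

\paragraph{Remark (sharper bounds):}
The time $n/\epsilon = \Theta(\sqrt{d\log(1/\delta)/\Delta})$ from which (a)
holds is of the same order as in \cite{HKY15}. For the expected counts, it is
better to take $\delta = 1/e$. Theorem~\ref{thm:main} then gives, for every
$T$,
\begin{equation*}
O\big(\sqrt{d\Delta}\,T + dL\big) \text{ mistakes}
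\qquad\text{and}\qquad
O\big(\sqrt{d\Delta}\,L\,T + dL^{2}\big) \text{ requests},
\end{equation*}
which improves both rates in (b) by a factor of $\sqrt{L}$.\footnote{The proof
in \cite{HKY15} gives the label bound of (b), taken alone, already for
$T \geq M$. The bounds displayed here imply both bounds of (b) in that larger
range. To have this together with (a) in a single algorithm, use confidence
parameter $1/e$ for the first $\lceil 1/\Delta \rceil$ rounds, and then restart
with the given $\delta$.}

\paragraph{Remark (passive learning):}
Lemma~\ref{lem:step} remains true if every label is requested, since this can
only increase the probability of an update. Hence (i) and (ii) hold for the
ordinary modified Perceptron, which is deterministic and uses neither $\Delta$
nor $\delta$. In other words, the initialization routine of \cite{HKY15}
attains their error and mistake bounds if it is simply left running. As $w_{1}$
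is arbitrary, we may also apply (ii) afresh after any round on which the target
jumps arbitrarily. With $J$ such jumps, this algorithm makes
$O(\sqrt{d\Delta}\,T + (J+1)\,dL)$ mistakes in expectation.

\paragraph{Remark (other distributions):}
Section 5 of \cite{HKY15} closes by asking about nonuniform distributions, such
as those of \cite{CEMV10}, under which the probability of disagreement is
related to the angle. A two-sided comparison suffices for our proof. Let $\Px$
be any distribution on the unit sphere satisfying \eqref{eqn:angle} with the
left side divided, and the right side multiplied, by some $\lambda \geq 1$.
Lemma~\ref{lem:band} then holds with $7\lambda s$ in place of $7s$. In
Lemma~\ref{lem:step}, taking $s = r/(100\lambda^{2})$ gives
$\Px(A) \geq r/(6\lambda)$, so the lemma holds with $K = 15000\lambda^{5}$.
With this $K$ and with $\epsilon = \sqrt{2n\lambda\Delta}$, the proof of
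Lemma~\ref{lem:moment} applies with $\lambda\Delta$ in place of $\Delta$.
Theorem~\ref{thm:main} follows, with each of its three bounds multiplied by
$\lambda$.

\end{document}
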